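# THE TRADEOFF AMONG TIME, STORAGE AND RE-EXPANSION IN STATISTICAL HEURISTIC SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Statistical heuristic search discards a subtree for good once a test has rejected it. We ask what this costs when storage is limited.

The search space is a uniform $m$-ary tree with one goal at depth $N$. The node statistics are independent, with one known law on the solution path and another off it. The laws are mutually absolutely continuous, satisfy a moment condition, and have divergence $D>\ln m$. They determine an exponent $\rho>0$. Let the significance level be $\alpha\in[e^{-c_0N},1/2]$, and put $K=(N/\alpha)^{1/\rho}$. At most $S$ nodes may be stored, where $(\ln(N/\alpha))^{3+1/\rho}\le S\le K$. For large $N$ we prove:

(1) If no node may be expanded twice, the least mean complexity of any algorithm has order $N\sum_{t\le K}t^{-\rho}+NK/S^{\rho}$. The first term is the cost with unlimited storage.

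(2) If each node may be expanded a fixed number $r$ of times, the second term becomes $N(K/S^{\rho^r})^{1/(1+\rho+\dots+\rho^{r-1})}$.

(3) For fixed $\alpha$, polylogarithmic $S$ and $\rho\ne1$, about $\ln\ln N/|\ln\rho|$ expansions per node are necessary and sufficient to match unlimited storage within a constant factor.

(4) For normal statistics of equal variance and fixed $\alpha$, a search without re-expansion can have both mean complexity $O(N^2)$ and storage $O(N)$ if and only if $D/\ln m\ge(1+\sqrt5)/2$.

## 1. INTRODUCTION

Zhang and Zhang [1] added sequential tests to A*, and stated that the resulting algorithm has quadratic mean complexity and linear storage at a given significance level. It never returns to a pruned subtree. Which pairs of time and storage can any algorithm of this kind attain? How much does it help to allow a few returns?

We answer both questions, up to constant factors, when the statistics are independent from node to node and the storage is at least polylogarithmic. The main result is Theorem 3, and earlier work is discussed in 2.6.

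The answer has a simple explanation. At each level, with probability about $t^{-\rho}$, misleading statistics force $t$ steps of search. To meet the level $\alpha$, an algorithm must persist up to $t\approx K$. Once $t$ passes $S$, it cannot keep the competing subtrees side by side. If it may not come back to them, it must search each one to the full extent before leaving it. So it pays about $K$ with probability about $S^{-\rho}$.

## 2. SEARCH WITH LIMITED STORAGE IN TREE G

### 2.1. Statistic w(v)

Let $G$ be the uniform $m$-ary tree of depth $N$, $m\ge2$. The goal is a uniformly random leaf, and $l=(s_0,\dots,s_N)$ is the path to it. Each non-root node $v$ has a statistic $a(v)$, drawn once. We take Hypothesis I of [1] in the following node-by-node form.

**Hypothesis I:** Given the goal, the $a(v)$ are independent, with known law $\nu_0$ on $l$ and $\nu_1$ off $l$. The laws are mutually absolutely continuous, $\int(d\nu_0/d\nu_1)^{1+\kappa}d\nu_1<\infty$ for some $\kappa\in(0,1]$, and
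$$D=\int\ln(d\nu_0/d\nu_1)\,d\nu_0>\ln m.$$

An **$(S,r)$-algorithm** stores at most $S$ nodes, initially only the root. In one step it expands a stored non-leaf node. This generates the $m$ children and shows their statistics. The algorithm then keeps at most $S$ of the stored nodes and these children. No node may be expanded more than $r$ times, so $r=1$ means that pruning is final. The algorithm may randomize and may remember everything it has seen. It succeeds and stops when it generates the goal, and it may give up earlier.

Let $T(S,r)$ be the infimum of the mean number of steps over $(S,r)$-algorithms that fail with probability at most $\alpha$.

Put
$$\omega=\frac1m\frac{d\nu_0}{d\nu_1},\qquad \varphi(t)=m\int\omega^t\,d\nu_1 .$$
The **weight** $w(v)$ is the product of $\omega(a(u))$ over the non-root nodes $u$ of the path to $v$, including $v$. The root has weight 1.

The function $\varphi$ is strictly convex, with $\varphi(0)=m$, $\varphi(1)=1$ and $\varphi'(1)=D-\ln m>0$. So there is a unique $\theta\in(0,1)$ with $\varphi(\theta)=1$. Fix $\beta$ with $\theta<\beta<\min(1,2\theta)$. Then $\varphi(\beta)<1$. Define
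$$\rho=\frac{1-\theta}{\theta},\qquad K=(N/\alpha)^{1/\rho},\qquad \Lambda=\ln(N/\alpha),\qquad H(x)=\sum_{1\le t\le x}t^{-\rho}.$$

Positive constants $c,C,c_0,\dots$ depend only on $m,\nu_0,\nu_1$, and $c,C$ may change from line to line. **Throughout, $N$ is large and $e^{-c_0N}\le\alpha\le1/2$**, where $c_0\le1$ is a small constant.

**Two auxiliary laws**

Let $P$ be the law described above. Under $Q$ there is no goal, and every statistic has law $\nu_1$. The law $P_\theta$ is $P$ with $\nu_0$ replaced by $m\omega^\theta\nu_1$. The definition of $w$ is the same under all three.

The sequence $\ln w(s_i)$ is a random walk. Its drift is positive under $P$, and equals $\varphi'(\theta)<0$ under $P_\theta$. Both walks are transient, so their mean number of visits to an interval of length 1 is bounded uniformly over intervals. We call this the *occupation bound*. Also
$$E\Big[\Big(\frac{w(s_{i+h})}{w(s_i)}\Big)^{\beta-1}\Big]=E_\theta\Big[\Big(\frac{w(s_{i+h})}{w(s_i)}\Big)^{\beta-\theta}\Big]=\varphi(\beta)^h. \tag{1}$$

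A **tip** is a node that has been generated but never expanded, whether or not it is still stored. Initially the root is the only tip. At any time $t$, exactly one tip $v_t$ lies on $l$.

**Proposition 1:** Consider a deterministic algorithm and a stopping time $\tau$. Let $Y(v)\ge0$ depend on $v$ and on the history up to $\tau$. Then
$$E[Y(v_\tau);\ \text{goal not found by }\tau]=E_Q\sum_{\text{non-leaf tips }v}Y(v)\,w(v).$$
Suppose $\tau$ is a fixed time, possibly $\infty$, and $Y(v)$ depends only on the statistics along the path to $v$. Then the identity also holds with no restriction on the left and with all tips on the right. Both statements hold for $P_\theta$ with $w(v)^\theta$ in place of $w(v)$.

Proof: Fix $v$ of depth $d$. It lies on $l$ with probability $m^{-d}$. Given this, the statistics of the nodes other than proper descendants of $v$ have density $m^dw(v)$ relative to $Q$. Under $P_\theta$ the density is $m^dw(v)^\theta$. While $v$ is a non-leaf tip, the run has seen only these statistics and no goal, so it coincides with the run on the goal-free tree. If $v$ is the goal, the two runs coincide until $v$ is generated, and $v$ remains a tip afterwards. Sum over $v$. ∎

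### 2.2. Algorithm SA(r)

Choose a **schedule** $S=t_0\le t_1\le\dots\le t_r=C_1K$, where $C_1\ge1$ is a large constant. Put
$$y_j=t_j^{-1/\theta},\quad \varepsilon=y_r,\quad L=\lceil\ln(1/\varepsilon)\rceil,\quad B=\lfloor S/(4m)\rfloor,\quad B'=\lfloor B/L\rfloor .$$

The algorithm works in rounds. A round has an integer **level** $k$ and a ceiling $W=e^k$. There is a list with entries of two kinds:

- A **fresh** entry is an unexpanded node. Its key is its weight.
- An **anchor** is a node from which depth-first searches start. It carries a key and a cap $U$.

Non-goal leaves are dropped when generated. An entry whose key is at most $\varepsilon W$ is deleted at once. Initially $k=0$, and the root is the only entry.

Step 1: If some round with level in $(k-L,k)$ made at least $B'$ expansions in its Step 2, let $b=B'$. Otherwise let $b=B$.

Step 2: Repeat the following at most $b$ times, as long as the heaviest fresh entry has weight in $(y_0W,W]$: expand that entry, and replace it by its children as fresh entries.

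Step 3: For $j=1,\dots,r$, go to Step 4 if some key exceeds $W$, and otherwise perform the whole of **pass $j$**. The pass treats entries with key in $(y_jW,W]$ as follows, until none remains.

(3.1) If the entry is fresh, make it an anchor with cap $U=W$.

(3.2) Search depth-first from it. Expand the anchor and each descendant reached whose weight is in $(y_jW,U]$. Do not expand a node of weight above $U$, but make it a fresh entry if it has just been generated for the first time.

(3.3) Set the anchor's key to $y_jW$.

Step 4: If no key exceeds $W$, give up. Otherwise let $k=\lceil\ln(\text{largest key})\rceil$. Give up if $k>C_2N$, where $C_2$ is a large constant. Otherwise go to Step 1.

The algorithm also gives up if it would have to store more than $S$ nodes.

Note: In (3.2), a node is expanded for the first time exactly when the anchor is new, or some weight on the path from the anchor to the node is at most the old key. Thus, apart from its parameters, SA(r) needs only $O(1)$ numbers per stored node and $O(L)$ counters.

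**Proposition 2:** (i) SA(r) expands each node at most $r$ times.

(ii) Between depth-first searches, all anchors have keys at most $y_1W$. Every non-leaf tip is then a fresh entry, or has weight at most the key of some anchor, or has weight at most $\varepsilon W$.

Proof: The search from an anchor never passes through a node above its cap. So different anchors expand disjoint sets of nodes, and none expands a node expanded in Step 2. Suppose an anchor is treated in pass $j$ with ceiling $W$, and next in pass $j'$ with ceiling $W'\ge W$. Then $y_{j'}W'<y_jW$, so $j'>j$. This proves (i). Each operation preserves (ii), since $W$ never decreases. ∎

### 2.3. The Mean Complexity of SA(r)

Fix $W>0$ and $t\ge1$, and put $x(v)=\min(w(v)/W,1)$. Let $n(t)$ be the number of distinct nodes expanded so far with $x(v)^\theta>1/t$. Define
$$X(t)=1+\frac{n(t)}t+\sum_{\text{non-leaf tips }v}x(v)^\theta .$$
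A subscript gives the time of evaluation, and $\mathcal F_\tau$ is the history up to $\tau$.

**Lemma 1:** Suppose a deterministic algorithm expands only nodes of weight at most $W$ between stopping times $\tau_0\le\tau_1$. Under both $P$ and $Q$,
$$E[e^{cX_{\tau_1}(t)}\mid\mathcal F_{\tau_0}]\le Ce^{CX_{\tau_0}(t)}.$$
Consequently $E[X_{\tau_1}(t)^p\mid\mathcal F_{\tau_0}]\le C(p)X_{\tau_0}(t)^p$ for every $p\ge1$.

Proof: In an infinite tree with all statistics of law $\nu_1$, let $\Gamma(x)$ be the mean number of nodes $v$ with $(xw(v))^\theta>1/t$. It is nondecreasing in $x$. By the occupation bound,
$$\Gamma(x)=\sum_{i\ge0}E_\theta\big[w(s_i)^{-\theta};\ (xw(s_i))^\theta>1/t\big]\le Ctx^\theta .$$
So $f(x)=x^\theta+x^\beta+\Gamma(x)/t$ satisfies $x^\theta\le f(x)\le C_0x^\theta$ on $(0,1]$.

Let a node off $l$ with weight $xW\le W$ be expanded for the first time. Let $Y$ be the sum of $f(x(v))$ over its children, and let $\chi=\mathbf 1\{x^\theta>1/t\}$. Splitting $\Gamma$ at the root, and using $\beta<2\theta$, we get
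$$EY\le f(x)-\chi/t-(1-\varphi(\beta))x^\beta,\qquad Y\le mC_0,\qquad EY^2\le mC_0^2x^\beta .$$
Since $e^z\le1+z+z^2$ on $[0,1]$, every sufficiently small constant $\lambda>0$ satisfies
$$Ee^{\lambda Y}\le e^{\lambda(f(x)-\chi/t)}. \tag{2}$$

Let $M$ be the sum of $f(x(v))$ over non-leaf tips off $l$, plus the part of $n(t)/t$ due to nodes off $l$. Re-expansions do not change $M$. Under $Q$ every node counts as off $l$. Then (2) makes $e^{\lambda M}$ a supermartingale between $\tau_0$ and $\tau_1$, which gives the claim.

Under $P$, condition also on the goal and on the statistics along $l$. Let $V$ be the sum of $x(s_i)^\theta$ over those $s_i$ of weight at most $W$ that are unexpanded at $\tau_0$. The first expansion of such an $s_i$ creates $m-1$ children off $l$. By (2), it multiplies the conditional mean of $e^{\lambda M}$ by at most $\exp(\lambda C_0x(s_i)^\theta)$. So the conditional mean of $e^{\lambda M_{\tau_1}}$ is at most $\exp(\lambda C_0(X_{\tau_0}+V))$. Moreover,
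$$X_{\tau_1}\le M_{\tau_1}+X_{\tau_0}+V+1 .$$

Given $\mathcal F_{\tau_0}$ and the goal, the unseen statistics on $l$ are independent with law $\nu_0$. The terms of $V$ are at most 1, and the occupation bound gives $EV\le C$ from any starting weight. Expanding $V^p$ and using the Markov property gives $EV^p\le p!\,C^p$ for integers $p\ge1$. So $V$ has a bounded exponential moment, and the first claim follows for small $\lambda$. The second follows by integrating the resulting tail bound. ∎

Now fix a level $k$ of SA(r), and let $W=e^k$. Let $A_t$ be the event that a round of level $k$ occurs and that, at some moment in it, the goal is unfound and all non-leaf tips have weight at most $t^{-1/\theta}W$. These events decrease with $t$, and $A_1$ holds whenever the round occurs. Below, $n$ and $X$ without subscripts are taken at the end of the round.

**Lemma 2:** Let $I$ be an event determined at the start of the round. For all $t,t',p\ge1$,
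$$E[X(t')^p;\ A_t\cap I]\le C(p)\,t^{-\rho}P(I)^{1/2}.$$

Proof: We may assume that $I$ implies that the round occurs. Let $\tau_0$ be its start, and let $\tau_1$ be the first moment described in $A_t$. Write $X$ for $X(t')$, and $Z$ for the total weight of the non-leaf tips.

Some non-leaf tip has weight above $W/e$ at $\tau_0$, so $Z_{\tau_0}\ge W/e$. On $A_t$,
$$Z_{\tau_1}\le Wt^{-\rho}\sum x(v)^\theta\le e\,t^{-\rho}Z_{\tau_0}X_{\tau_1}.$$
By Lemma 1 and Proposition 1,
$$\begin{aligned}
E[X^p;A_t\cap I]&\le C(p)E[X_{\tau_1}^p;A_t\cap I]=C(p)E_Q[Z_{\tau_1}X_{\tau_1}^p;A_t\cap I]\\
&\le C(p)t^{-\rho}E_Q[Z_{\tau_0}X_{\tau_0}^{p+1};I]=C(p)t^{-\rho}E[X_{\tau_0}^{p+1};I].
\end{aligned}$$
Initially $X\le2$, and only weights at most $W$ are expanded until the level first reaches or passes $k$. So Lemma 1 bounds every moment of $X_{\tau_0}$ by a constant. Apply the Cauchy–Schwarz inequality. ∎

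**Theorem 1:** Assume Hypothesis I and $S\ge\Lambda^{3+1/\rho}$. For every $r$ and every schedule, SA(r) is an $(S,r)$-algorithm with failure probability at most $\alpha$. Its mean complexity is at most
$$CN\Big(H(S)+\sum_{j=1}^r\frac{t_j}{t_{j-1}^{\rho}}\Big).$$

Proof: We analyse the algorithm without the storage check, which can only shorten a run. We then bound the probability that the check would act.

*(a) Complexity.* There are at most $C_2N+1$ levels, so it suffices to bound the mean cost of one level $k$. Call $t$ dyadic if $t\in\{1,2,4,\dots\}$.

By Proposition 2, Step 2 always expands a heaviest non-leaf tip. So it expands a node with $x(v)^\theta\le1/t$ only on $A_t$. Its cost is therefore at most $\sum n(2t)\mathbf 1_{A_t}$, summed over dyadic $t<S$. By Lemma 2, the mean is at most $C\sum t^{1-\rho}\le CH(S)$.

Pass $j$ costs at most $n(t_j)\le t_jX(t_j)$. For $j\ge2$ it occurs only on $A_{t_{j-1}}$, by Proposition 2. So its mean cost is at most $Ct_jt_{j-1}^{-\rho}$.

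It remains to treat pass 1. For $2\le b\le S$, let $E_b$ be the event that $A_S$ holds or Step 2 makes at least $b$ expansions. Pass 1 occurs only on $E_b$, with $b$ as chosen in Step 1.

Suppose $E_b$ holds and $A_{b/2}$ fails. Take the largest dyadic $t$ for which $A_t$ holds. Then $t<b/2$. Every node expanded in Step 2 has $x(v)^\theta>1/(2t)$, so $n(2t)\ge b$. With $p=\rho+1$, it follows that
$$\mathbf 1_{E_b}\le\mathbf 1_{A_{b/2}}+\sum_{\text{dyadic }t<b/2}\mathbf 1_{A_t}\Big(\frac{2t}b\Big)^pX(2t)^p .$$
Multiply by $X(t_1)$ and use $uv^p\le u^{p+1}+v^{p+1}$. Lemma 2 gives
$$E[X(t_1);\ E_b\cap I]\le Cb^{-\rho}P(I)^{1/2}. \tag{3}$$

In particular $P(E_b)\le Cb^{-\rho}$ at every level. So the event that Step 1 chooses $B'$ at level $k$ has probability at most $CL(B')^{-\rho}$. Applying (3) to the two choices of $b$, the mean cost of pass 1 is at most
$$Ct_1\Big(B^{-\rho}+(B')^{-\rho}\sqrt{L(B')^{-\rho}}\Big)\le Ct_1S^{-\rho}\Big(1+\sqrt{L^{1+3\rho}S^{-\rho}}\Big)\le Ct_1S^{-\rho}.$$
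The last inequality uses $L\le C\Lambda$ and $S\ge\Lambda^{3+1/\rho}$.

*(b) Giving up in Step 4.* The moment condition gives $\sum_vEw(v)^\kappa\le C^N$. By Markov's inequality, for large $C_2$ the level exceeds $C_2N$ with probability at most $\alpha/4$.

Giving up because no key exceeds $W$ implies $A_{t_r}$ at some level. By Lemma 2, this has probability at most $CN(C_1K)^{-\rho}$, with $C$ independent of $C_1$. For large $C_1$ this is at most $\alpha/4$.

*(c) Size of the list.* Consider a round of level $k$. First count the entries created by some Step 2 with weight at most the ceiling of that round. Such an entry is deleted once the level has risen by $L$. So these entries come from rounds with level in $(k-L,k]$. By Step 1, at most one of those rounds made more than $B'$ expansions in Step 2. There are thus at most $m(B+LB')\le S/2$ such entries.

Call a non-leaf node an *$i$-record* if its weight exceeds $e^i$ and all its proper ancestors have weight at most $e^i$. Every other non-root entry is an $i$-record for some integer $0\le i\le k$. Its weight exceeds $\varepsilon W\ge e^{k-L}$, so we may take $i\ge k-L$.

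To count the $i$-records in $G$, apply Lemma 1 with ceiling $e^i$ to an auxiliary algorithm. It expands every node of depth at most $N-2$ whose whole path has weights at most $e^i$. At its end, each $i$-record contributes 1 to $X$. So the number of $i$-records has a uniform exponential tail. Except with probability $\alpha/4$, it is at most $C\Lambda$ for all $i\le C_2N$. The list then always has at most $S/2+C\Lambda^2$ entries.

*(d) Depth of the depth-first searches.* Suppose one of them expands all nodes of a downward path with $2h$ edges. All weights on that path lie in $(\varepsilon W,W]$.

If the midpoint is on $l$, then $w(s_{i+h})/w(s_i)<1/\varepsilon$ for some $i$. By (1), this has probability at most $N\varepsilon^{\beta-1}\varphi(\beta)^h$.

Otherwise some expanded node $u$ off $l$ has a descendant $v$, $h$ levels below it, with $w(v)/w(u)>\varepsilon$. Given the goal, whether $u$ is ever expanded is independent of the statistics below $u$. For each $u$, such a $v$ exists with probability at most $\varepsilon^{-\beta}\varphi(\beta)^h$. By Lemma 2, the mean number of distinct expanded nodes is at most $CNt_r$.

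With $h=\lceil C\Lambda\rceil$, the two cases together therefore have probability at most $\alpha/4$. Outside the exceptional events, the storage is at most $S/2+C\Lambda^2+m(2h+1)\le S$. The four failure probabilities sum to at most $\alpha$. ∎

### 2.4. The Mean Complexity of an Arbitrary Algorithm

For finite $r$ and $S\le K$, put
$$g=1+\rho+\dots+\rho^{r-1},\qquad F=F(K)=\Big(\frac{K}{S^{\rho^r}}\Big)^{1/g}.$$
Equivalently,
$$F=S^{1-\rho}(K/S)^{1/g}=K^{1-\rho}(K/S)^{\rho^r/g}. \tag{4}$$
The **balanced schedule** from $S$ to $K$ is $t_0=S$, $t_j=Ft_{j-1}^\rho$. It ends at $t_r=K$. It is nondecreasing, because (4) gives $t_1\ge t_0$.

We first study the wait for a node of $l$ heavier than the root. Call a node **low** if all weights on the path to it, including its own, are at most 1. Put
$$u(t)=P(v_t\text{ is low}).$$
A real time $t$ means after $\lfloor t\rfloor$ steps, and $t=\infty$ means the end of the run.

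**Lemma 3:** Consider a deterministic $(S,r)$-algorithm on a tree of any depth. Allow it also to take idle steps, and to put the root back in storage at any time.

(i) $u(t)\ge ct^{-\rho}$ for all $t\ge1$.

(ii) For finite $r$ there is $\delta_r\ge cr^{-C}$, independent of the algorithm, the depth and $S$, with the following property. Let $t_0=S$, $1\le t_1\le\dots\le t_r$ and $t_{r+1}=\infty$. Then
$$u(t_j)\ge\delta_r\,t_{j-1}^{-\rho}\quad\text{for some }j\in\{1,\dots,r+1\}.$$

Proof: We run the algorithm under $P_\theta$. The drift is negative, so all of $l$ is low with probability at least some constant $q>0$.

At time $t$ there are at most $mt$ non-root tips. For $0<z<1$, Proposition 1 gives
$$P_\theta(w(v_t)\le z)\le mtz^\theta, \tag{5}$$
$$P_\theta(v_t\text{ is low},\ w(v_t)>z)\le z^{\theta-1}u(t). \tag{6}$$
The left sides sum to at least $q$. Taking $z^\theta=q/(2mt)$ proves (i).

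For (ii), let $\delta=q/(4r+4)$. For a number $z_0<1$ chosen below, call a node a *gate* if it is the first node on its path with weight at most $z_0$. The subtrees of different gates are disjoint. Let $\xi$ be the gate on $l$, if there is one. Let $O_t$ be the event that, at time $t$, the goal is unfound, $\xi$ exists, and some stored node lies in the subtree of $\xi$. We show that $O_t$ is unlikely.

For a gate $x$, let $Y_x$ be the sum of $(w(v)/w(x))^\theta$ over the non-leaf tips in its subtree at time $t$. At most $S$ gates have a stored node in their subtree. So Proposition 1 gives, for every $A\ge1$,
$$P_\theta(O_t,\ Y_\xi\le A)\le Sz_0^\theta A .$$

Next condition on the goal and on the statistics along $l$. Take a child of $s_i$ off $l$, and sum $w^\theta$ over the tips in its subtree, counting the child itself until it is expanded. Since $\varphi(\theta)=1$, this sum is a martingale with mean $w(s_i)^\theta/m$. So the conditional mean of $Y_\xi$ is at most $2V$, where $V$ is the sum of $(w(s_i)/w(\xi))^\theta$ over the nodes of $l$ from $\xi$ onward. (Set $Y_\xi=V=0$ if $\xi$ does not exist.)

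Put $\gamma=\beta/\theta-1\in(0,1)$. Subadditivity, the strong Markov property and (1) give $E_\theta V^\gamma\le\sum_h\varphi(\beta)^h$. By Jensen's inequality, $E_\theta Y_\xi^\gamma\le C$. Hence
$$P_\theta(O_t)\le Sz_0^\theta A+CA^{-\gamma}\le\delta, \tag{7}$$
where we take $C\ge1$, $A=(2C/\delta)^{1/\gamma}$ and $z_0^\theta=\delta/(2AS)$.

For $1\le j\le r$, put $z_j^\theta=\delta/(mt_j)$. Define
$$\delta_r=\delta\,\min\{\delta/(2A),\ \delta/m\}^\rho\ \ge\ cr^{-C}.$$
Suppose (ii) fails. Then $u(t_j)<\delta z_{j-1}^{1-\theta}$ for $j=1,\dots,r+1$. By (5), (6) and (7), the following hold together with $P_\theta$-probability at least $q-(3r+1)\delta>0$:

- $w(v_{t_j})\le z_{j-1}$ for $j=1,\dots,r+1$;
- $w(v_{t_j})>z_j$ for $j=1,\dots,r$;
- $O_{t_j}$ fails for $j=1,\dots,r$.

Consider such a run. Since $w(v_{t_1})\le z_0$, the gate $\xi$ exists, and its parent is expanded by time $t_1$. All the $v_{t_j}$ with $j\ge1$ lie in the subtree of $\xi$.

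For $1\le j\le r$ we have $w(v_{t_{j+1}})\le z_j<w(v_{t_j})$. So the goal is unfound at $t_j$, and $v_{t_j}$ is expanded during $(t_j,t_{j+1}]$. But at time $t_j$ no node in the subtree of $\xi$ is stored. The algorithm can re-enter that subtree only by expanding the parent of $\xi$.

That parent is therefore expanded once by $t_1$, and once more in each of $r$ later disjoint intervals. This contradicts the limit $r$. ∎

**Theorem 2:** Assume Hypothesis I. For all $S$ and $r$, finite or not, $T(S,r)\ge cNH(K)$. If $r$ is finite and $S\le K$, then also $T(S,r)\ge cr^{-C}NF$.

Proof: Take an algorithm with finite mean complexity and failure probability at most $\alpha$. Call $i$ a *ladder index* if $w(s_i)>w(s_j)$ for all $j<i$. Let $R_i$ be the event that $i$ is a ladder index and $s_i$ is generated.

The drift under $P$ is positive, so the gaps between ladder indices are i.i.d. with finite mean. With probability at least $3/4$, there are at least $c_1N$ ladder indices in $[0,N/2]$. The algorithm succeeds with probability at least $1/2$, so
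$$\sum_{i\le N/2}P(R_i)\ge c_1N/4 .$$

On $R_i$, let **phase $i$** begin just after $s_i$ is first generated. It ends when the next ladder node is generated or the run stops. Different phases have no step in common.

Condition on $s_i$, on the algorithm's random choices, and on all statistics except those of proper descendants of $s_i$. These data determine $R_i$. On $R_i$, the rest of the run is an algorithm as in Lemma 3 on the subtree of $s_i$, with weights divided by $w(s_i)$. Steps outside this subtree count as idle. Let $u_i$ be its function $u$, and let $J_i$ be the length of the phase. Conditionally on the data,
$$P(J_i>t)\ge u_i(t)-u_i(\infty). \tag{8}$$

Now $E[u_i(\infty);R_i]$ is the probability that $s_i$ is the last ladder node generated. These events are disjoint. Each implies either failure or $w(s_N)\le w(s_i)$. By (1), for small $c_0$,
$$\sum_{i\le N/2}E[u_i(\infty);R_i]\le\alpha+N\varphi(\beta)^{N/2}\le2\alpha .$$

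Put $\eta=16\alpha/(c_1N)=(16/c_1)K^{-\rho}$. Call phase $i\le N/2$ *careful* if $R_i$ holds and $u_i(\infty)\le\eta$. By Markov's inequality, the mean number of careful phases is at least $c_1N/8$. It remains to bound the conditional mean length of a careful phase from below.

By (8) and Lemma 3(i), $P(J_i>t)\ge ct^{-\rho}$ for $1\le t\le cK$. Hence $EJ_i\ge cH(K)$, which proves the first claim.

For the second, let $K'=\min\{K,(\delta_r/(2\eta))^{1/\rho}\}$, so that $K/K'\le Cr^C$. If $S>K'$, then (4) gives $F\le S^{1-\rho}K/K'\le H(K)K/K'$, and the first claim suffices.

If $S\le K'$, apply Lemma 3(ii) to the balanced schedule from $S$ to $K'$. For every $j$ we have $\delta_rt_{j-1}^{-\rho}\ge2\eta$. So the index supplied by the lemma is not $r+1$. For that index, (8) gives
$$EJ_i\ge t_jP(J_i>t_j)\ge\tfrac12\delta_r\,t_jt_{j-1}^{-\rho}=\tfrac12\delta_rF(K')\ge\tfrac12\delta_rF(K)\frac{K'}K\ge cr^{-C}F .$$
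This proves the second claim. ∎

### 2.5. The Tradeoff

**Theorem 3:** Assume Hypothesis I, with $N$ large and $e^{-c_0N}\le\alpha\le1/2$. For $\Lambda^{3+1/\rho}\le S\le K$ and finite $r$,
$$cN\big(H(K)+r^{-C}F\big)\le T(S,r)\le CN\big(H(K)+rF\big).$$
In particular, for each fixed $r$,
$$T(S,r)=\Theta\Big(NH(K)+N\big(K/S^{\rho^r}\big)^{1/(1+\rho+\dots+\rho^{r-1})}\Big).$$
If $S\ge K$, or if $r=\infty$ and $S\ge\Lambda^{3+1/\rho}$, then $T(S,r)=\Theta(NH(K))$.

Proof: The lower bounds are Theorem 2. For the first upper bound, use Theorem 1 with the balanced schedule from $S$ to $C_1K$. Each term of the sum equals $F(C_1K)\le C_1F(K)$.

For $S\ge K$, use storage $\lfloor K\rfloor$ and one pass, and note that $K^{1-\rho}\le CH(K)$. For $r=\infty$ and $S\le K$, use $t_j=\min(2^jS,C_1K)$, stopping at $C_1K$. The sum is then at most $CH(K)$. ∎

**Corollary:** Suppose $\rho\ne1$. Fix $\alpha$, $\zeta\in(0,1)$ and $d\ge3+1/\rho$. Let $S=\lceil\Lambda^d\rceil$ and $r^*=\ln\ln N/|\ln\rho|$.

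(i) If $r\ge(1+\zeta)r^*$, then $T(S,r)=O(NH(K))$.

(ii) If $r\le(1-\zeta)r^*$, then $T(S,r)/(NH(K))\to\infty$.

Proof: Constants here may depend on $\alpha,\zeta,d$.

(i) Take $\rho'$ strictly between 1 and $\rho$, close to $\rho$. If $\rho>1$, use $t_j=\min(t_{j-1}^{\rho'},C_1K)$. The sum in Theorem 1 is at most $\sum t_{j-1}^{\rho'-\rho}=O(1)$.

If $\rho<1$, use $S$ together with those numbers $C_1K\exp(1-(\rho')^{-i})$, $i\ge0$, that exceed $S$. The sum is at most
$$CK^{1-\rho}\sum_i\exp\big(-(1-\rho/\rho')(\rho')^{-i}\big)=O(H(K)).$$
Both schedules have at most $\ln\ln N/|\ln\rho'|+O(1)$ passes.

(ii) If $\rho>1$, then $H(K)=O(1)$ and $\ln F=(\ln K-\rho^r\ln S)/g\ge c(\ln N)^\zeta$. If $\rho<1$, then $H(K)=O(K^{1-\rho})$, and (4) gives $\ln(F/K^{1-\rho})\ge c(\ln N)^\zeta$. In both cases $r^{-C}F/H(K)\to\infty$. ∎

Note: For $S<\Lambda^{3+1/\rho}$ the lower bound still holds, but we have not matched it. When $r$ grows with $N$, the two bounds of Theorem 3 may differ by a power of $r$.

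### 2.6. Comparison with Earlier Results

*Unlimited storage.* The logarithm of $w$ is Fano's metric [2], and Step 2 is essentially the stack algorithm [3]. The tail $t^{-\rho}$ is the Pareto law of sequential decoding [4], [5]. Lemma 3(i) is a form of the Jacobs–Berlekamp bound [5], and the power $\theta=1/(1+\rho)$ plays the same role in Arıkan's converse [6]. The term $NH(K)$ is what this theory leads one to expect, and we do not claim it as new. Coughlan and Yuille [7] proved linear mean time for Bayesian A* when the signal is strong enough. For normal statistics on the binary tree, $D=\ln m$ is the detection threshold of [8].

*Limited storage.* Finite stacks and joint time–storage costs have been studied for particular decoders [9], [10]. Iterative deepening [11] saves storage by re-expansion, and running it from the frontier of a best-first search is the idea of A\*+IDA\* [12]. SA(r) has this general design. Budgeted search [13] achieves linear space with a logarithmic time overhead. These works analyse given algorithms.

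*Other noise models.* The search-cost bounds of [14] and [15] concern different random models and do not limit storage. The recent papers [16] and [17] analyse greedy best-first search and beam search, respectively.

To our knowledge, the term $NF$ is new, both as a lower bound for all algorithms and as an attainable cost. For $\rho<1$, fixed $\alpha$ and $r$, and linear storage, it exceeds the Pareto bound by a power of $N$. The main new step is Lemma 3(ii).

The law $P_\theta$ is the standard spine measure for branching random walks [18]. The recursion $t_j=Ft_{j-1}^\rho$ occurs, with $\rho=1/2$, as the minimax grid for batched bandits [19].

## 3. THE TRADEOFF FOR NORMAL STATISTICS

As in [1], let $\nu_0$ and $\nu_1$ be normal, with means $\mu_0<\mu_1$ and variance $\sigma^2$. Then
$$D=\frac{(\mu_1-\mu_0)^2}{2\sigma^2},\qquad \varphi(t)=e^{(1-t)(\ln m-tD)},\qquad \rho=\frac D{\ln m}-1 .$$

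**Theorem 4:** Fix $\alpha\in(0,1/2]$ and a finite $r$. With these statistics, mean complexity $O(N^2)$ and storage $O(N)$ can be attained together, with at most $r$ expansions per node, if and only if $\rho>0$ and
$$\rho+\rho^2+\dots+\rho^{r+1}\ge1 .$$
For $r=1$ the condition is
$$\frac{(\mu_1-\mu_0)^2}{2\sigma^2}\ \ge\ \frac{1+\sqrt5}{2}\,\ln m .$$
With unlimited re-expansion, or unlimited storage, the factor $(1+\sqrt5)/2$ is replaced by $3/2$.

Proof: Since $T$ is nonincreasing in $S$, we may take $S=\Theta(N)$. If $\rho\ge1$, Theorem 3 gives $T=O(N\ln N)$.

If $0<\rho<1$, then $S\le K$, and (4) gives $F\ge cH(K)$. So
$$T(S,r)=\Theta\big(N^{1+(1/\rho-\rho^r)/g}\big).$$
The exponent is at most 2 exactly when $1/\rho\le g+\rho^r$, which is the stated condition. With either limit removed, $T=\Theta(N^{1/\rho})$. This is $O(N^2)$ exactly when $\rho\ge1/2$.

Finally, let $D\le\ln m$. An algorithm for this case also solves any case with smaller variance, by adding independent noise to each statistic once. Choose the smaller variance so that its $\rho$ is positive and as small as we please. Theorem 2 then excludes every polynomial bound. ∎

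For example, at $D=\frac32\ln m$, linear storage costs $\Theta(N^{5/2})$ when pruning is final. It costs $\Theta(N^{13/6})$ with two expansions per node, and $\Theta(N^2)$ with no limit on re-expansion.

Note: The analysis in [1] treats the whole sample drawn from the subtree containing $l$ as having mean $\mu_0$. That is a stronger assumption than the node-by-node hypothesis, since most nodes of that subtree are off $l$. Under the node-by-node hypothesis, Theorem 4 says exactly when some algorithm with final pruning meets both bounds stated in [1].

## 4. THE TRADEOFF IN A CODE TREE

Label each edge of $G$ with $n$ independent uniform bits. Send the labels along $l$ through a binary symmetric channel with crossover probability $p\in(0,1/2)$. Suppose the decoder learns edge labels by expanding nodes, and recognizes the correct leaf when it is generated.

Let $a(v)$ be the sum modulo 2 of the label entering $v$ and the received block at that depth. These statistics are independent given the goal. They follow the channel noise on $l$, and are uniform off $l$. The received word is independent of the goal and of all the $a(v)$, so it acts only as randomization.

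Hypothesis I therefore holds exactly when the rate $R=(\ln m)/n$ is below capacity. The equation $\varphi(\theta)=1$ becomes
$$\rho R=\rho\ln2-(1+\rho)\ln\big(p^{1/(1+\rho)}+(1-p)^{1/(1+\rho)}\big),$$
which defines the usual Pareto exponent. Theorem 3 thus gives the following.

**Theorem 3':** Fix $m,n,p$ with $R$ below capacity, and take $\alpha$ and $S$ in the ranges of Theorem 3. Its bounds hold for the least mean computation of such a decoder, averaged over the random code, with stack size $S$, at most $r$ expansions per node, and erasure probability at most $\alpha$.
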